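# Label Noise Straightens Rank-N-Contrast: A Linear-Probe Guarantee for Uniform Scalar Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-N-Contrast (RnC) trains an encoder to reproduce the order of label distances and then fits a linear probe. Order alone does not justify the second step. With noiseless labels, large semicircles drive the loss to zero, and no linear probe recovers the target from them. We prove that a little label noise removes such solutions.

Suppose that the regression function is uniformly distributed on $[0,1]$ and that labels carry independent Gaussian noise of standard deviation $\sigma$. Consider the one-view population loss with Euclidean distance, batch size $N\ge3$ and feature width $D$. If an integrable encoder has loss at most $\varepsilon\min(1,N\sigma)$ above that of the best straight line, then an affine probe recovers the regression function with mean absolute error $O(\varepsilon+\sigma(D+\log N))$. The constant is absolute. When this bound is small, the features also lie close to a line segment. For fixed $N$ and small $\sigma$, the dependence on $\varepsilon$ is optimal, and straightening fails once $D$ exceeds a constant times $1/\sigma$.

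## 1 Introduction

Zha et al. [1] proposed to solve regression problems in two stages. An encoder is first trained with the RnC loss, which asks feature distances to be ranked as label distances are. The encoder is then frozen, and a linear regressor is fitted on top. They prove that a nearly minimal loss makes the features of a batch ordered, and they ask how this helps the final prediction. Their answer compares two hypothesis classes and gives no error bound for the linear regressor.

There is a real obstacle. The map $y\mapsto(\cos\pi y,\sin\pi y)$ preserves every distance comparison on $[0,1]$, yet $y$ is not an affine function of its image. Real labels are also noisy, so no encoder orders fresh batches perfectly.

We show that the second difficulty resolves the first. Under noise, RnC prefers distances that grow slowly at short range and quickly at long range. The triangle inequality forbids this, and the straight line is the equality case. An encoder can escape by adding a constant to all distances, but a large constant requires many dimensions.

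Our contributions, for uniform scalar targets with Gaussian noise, are as follows.

- We bound the error of the linear probe by the excess RnC loss, for every batch size and every integrable encoder. No continuity, norm bound or invariance is assumed.
- For fixed width and batch size, we deduce that accurate population minimization followed by linear probing attains the Bayes mean absolute error (MAE) up to a constant factor.
- For fixed batch size and small noise, we show that the dependence on the excess loss is optimal and that straightening ends at width of order $1/\sigma$.

## 2 Related Work

**Ordinal Embedding.** Distance comparisons asymptotically determine a dense configuration up to similarity when it is embedded in its own dimension [2, 3]. For scalar targets in a larger dimension, the classical screw lines give curved solutions [4, 5]. Jain et al. [6] recover distances from noisy triplets when a known link function generates the answers. Here the noise enters through the labels, so the softmax in RnC is misspecified. That misspecification is what selects the line.

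**Representation Learning.** Graf et al. [7] identify the simplex as the optimal geometry of supervised contrastive learning with balanced classes. The closest result for regression is due to Vock et al. [8]. They show that a weighted InfoNCE loss is minimized by an isometric copy of the sample labels. Their loss prescribes numerical distances, whereas RnC sees only ranks. They use a rank argument to exclude an additive constant, and Theorem 2 plays that role quantitatively. Levi et al. [9] show that label noise forces class collapse for margin losses, which is a precedent for noise selecting a geometry. Li et al. [10] prove calibration inequalities for contrastive retrieval. We know of no earlier bound on the linear-probe error of RnC under label noise.

## 3 Our Setting: RnC with Noisy Labels

**Problem Setup.** The input $X$ takes values in any measurable space, and
$$Y=m(X)+\sigma\xi,\qquad m(X)\sim\mathrm{Unif}[0,1],$$
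where $\xi\sim\mathcal N(0,1)$ is independent of $X$. The input may contain arbitrary information besides $m(X)$. An *encoder* is a measurable map $f$ into $\mathbb R^D$ with $\mathbb E\|f(X)\|<\infty$.

**The Loss.** Draw independent samples indexed by $0,\dots,N-1$, with $N\ge3$, and take sample $0$ as the anchor. Put $\rho_k=\|f(X_k)-f(X_0)\|$ and $S=\{k\ge1:|Y_k-Y_0|\ge|Y_1-Y_0|\}$. By exchangeability, the expected one-view RnC loss is
$$\mathcal L(f)=\mathbb E\,\ell,\qquad \ell=\log\sum_{k\in S}e^{\rho_1-\rho_k}\ge0 .$$
This uses the default similarity of [1], with the temperature absorbed into $f$. For $\sigma>0$, define
$$\mathcal L_{\rm line}=\inf_{s>0}\mathcal L(sm),\qquad \varepsilon(f)=\frac{(\mathcal L(f)-\mathcal L_{\rm line})_+}{\min(1,N\sigma)} .$$
Lines are available at every width, so $\inf_f\mathcal L(f)\le\mathcal L_{\rm line}$.

**Interpretation.** Consider two samples that are nearly equidistant from the anchor. If they lie on the same side of it, the anchor's noise cancels and their comparison has noise variance $2\sigma^2$. If they lie on opposite sides, that noise doubles and the variance is $6\sigma^2$. Noisier comparisons favor a smaller slope of feature distance against label distance. Opposite-side ties occur only until the nearer end of the label range is reached, so the preferred slope increases with distance. The proof turns this preference into an average of triangle inequalities.

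## 4 Theoretical Analysis

The proofs are given in Appendix A.

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. Put
$$T=1/\sigma,\quad Z=Tm(X),\quad r_k=|Z_k-Z_0|,\quad\lambda=(N-2)/T,\quad\omega=\min(1,\lambda).$$
Given a slope $\kappa$, let $e_k=\rho_k-\kappa r_k$ and $h(t)=\min(t^2,|t|)$. The *comparison error* and the *local spread* of $f$ are
$$\mathcal H=T^2\,\mathbb E\big[h(e_1-e_2);\,|r_1-r_2|\le2\big],\qquad A=T\,\mathbb E[\rho_1;\,r_1\le2].$$

A *feature at $z$* is a fresh draw from the law of $f(X)$ given $Z=z$. Let $V,V'$ be features at $Z$ and $Z'=2Z\bmod T$. Given $K$, let $U_-,U_+$ be independent features at uniform points of $[K,2K]$ and $[T-2K,T-K]$. Set $U=U_-$ if $Z<T/2$, and $U=U_+$ otherwise. The *triangle defect* is
$$\Delta=\mathbb E\big[\|U-V\|+\|V-V'\|-\|U-V'\|\big]\ge0 .$$

**Definition 1 ($\beta$-linear features).** An encoder is $\beta$-linear if there are $u,v\in\mathbb R^D$, with $v\ne0$, such that
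$$\mathbb E\left|\frac{\langle f(X)-u,v\rangle}{\|v\|^2}-m(X)\right|\le\beta,\qquad \mathbb E\|f(X)-u-m(X)v\|\le\sqrt\beta\,\|v\| .$$

The first condition supplies an accurate probe. The second says that the whole representation is close to a segment, including any coordinates that encode spurious information.

We first show that local spread is the only way to improve substantially on a line.

**Theorem 1 (Lower bound on the loss).** There are absolute constants $K,T_0$ and a slope $\kappa=\kappa(\lambda)\in[c,C]$ such that, for $T\ge T_0$, every $N\ge3$ and every encoder of any width,
$$\frac T\omega\big(\mathcal L(f)-\mathcal L(\kappa Z)\big)\ge c(\mathcal H+\Delta)-C(A+\log N).$$

**Theorem 2 (Width limits local spread).** With this $\kappa$, every encoder into $\mathbb R^D$ and every $R\in[4D,T]$ satisfy
$$A\le C\sqrt{DR}+C\sqrt{D/R}\;\mathcal H .$$

Together these make $V$ an approximate midpoint of $U$ and $V'$. A contraction argument along the doubling map then gives the main result.

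**Theorem 3 (Main theorem).** In the setting of Section 3, for all $\sigma\in(0,1]$, $N\ge3$ and $D\ge1$, every encoder $f$ into $\mathbb R^D$ is $C\beta$-linear, where
$$\beta=\varepsilon(f)+\sigma(D+\log N).$$

**Theorem 4 (Tightness).** Fix $N\ge3$.

(a) If $\sigma=0$, there are encoders into $\mathbb R^2$ with arbitrarily small loss for which every affine $g$ has $\mathbb E|g(f(X))-m(X)|\ge c$.

(b) For each $\varepsilon\in(0,1]$ and all sufficiently small $\sigma>0$, some encoder into $\mathbb R^2$ has $\varepsilon(f)\le\varepsilon$ and $\mathbb E|g(f(X))-m(X)|\ge c\varepsilon$ for every affine $g$.

(c) There is an absolute $c_0>0$ such that, for all sufficiently small $\sigma>0$ and all $D\ge C/\sigma$, we have $\inf_f\mathcal L(f)\le(1-2c_0)\mathcal L_{\rm line}$, and no encoder with $\mathcal L(f)\le(1-c_0)\mathcal L_{\rm line}$ is $c$-linear.

**Connections to Final Performance.** The Bayes MAE is $\sigma\sqrt{2/\pi}$. If $\mathcal L(f)$ is within $\sigma\min(1,N\sigma)$ of its infimum at width $D$, Theorem 3 gives
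$$\inf_{g\ \rm affine}\mathbb E|g(f(X))-Y|\le C(D+\log N)\cdot\text{Bayes MAE}.$$
The theorem holds for each encoder separately. Any generalization bound on the excess RnC loss therefore yields a bound for the best probe.

## 5 Limitations

The results concern a uniform scalar regression function, Gaussian noise of constant variance and the one-view population loss. We do not analyze optimization or report experiments. We obtain the order of the Bayes error, but not its exact constant, and the term $\sigma(D+\log N)$ may be improvable.

Theorem 3 is informative only when $D\ll1/\sigma$, which excludes many practical widths. Theorem 4(c) shows that a restriction of this order is necessary for straightness. It does not show that linear probes fail on wider minimizers, and that question remains open.

## 6 Conclusion

Correct ranking does not imply linear decodability. For uniform scalar targets with small Gaussian noise, and widths well below $1/\sigma$, near-optimality of the RnC loss does imply it. The mechanism uses two specific choices in RnC: comparisons share a noisy anchor, and the similarity is an unsquared distance.

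## References

[1] K. Zha, P. Cao, J. Son, Y. Yang, D. Katabi. Rank-N-Contrast: Learning continuous representations for regression. NeurIPS, 2023.

[2] M. Kleindessner, U. von Luxburg. Uniqueness of ordinal embedding. COLT, 2014.

[3] E. Arias-Castro. Some theory for ordinal embedding. Bernoulli, 2017.

[4] J. von Neumann, I. J. Schoenberg. Fourier integrals and metric geometry. Trans. AMS, 1941.

[5] J. Heitzig. A characterization of similarity maps between Euclidean spaces related to the Beckman–Quarles theorem. arXiv:math/0203233.

[6] L. Jain, K. Jamieson, R. Nowak. Finite sample prediction and recovery bounds for ordinal embedding. NeurIPS, 2016.

[7] F. Graf, C. Hofer, M. Niethammer, R. Kwitt. Dissecting supervised contrastive learning. ICML, 2021.

[8] R. Vock, E. Duchesnay, B. Dufumier. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943.

[9] E. Levi, T. Xiao, X. Wang, T. Darrell. Rethinking preventing class-collapsing in metric learning with margin-based losses. arXiv:2006.05162.

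[10] Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116.

[11] L. Welch. Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inform. Theory, 1974.

[12] F. Cailliez. The analytical solution of the additive constant problem. Psychometrika, 1983.

## Appendix A: Proofs

Until A.6 we rescale the labels so that $Y=Z+\xi$. We write $Q$ for the standard Gaussian upper tail. Letters introduced inside a proof are local to it.

### A.1 The local model

The following model describes the samples whose label distance from the anchor just exceeds that of sample 1, when they can lie on $j\in\{1,2\}$ sides of the anchor.

Let $t_1=0$, and let $t_2<t_3<\cdots$ be a Poisson process of intensity $\mu=j\lambda$ on $(0,\infty)$. Let the $\xi_k$ be independent standard Gaussians. Take $s_k=1$ if $j=1$, and independent fair signs $s_k$ if $j=2$. Put
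$$\eta_k=s_k(\xi_k-\xi_0),\qquad u_k=t_k-\eta_k+\eta_1,\qquad \mathcal C_j(\kappa)=\mathbb E\log\sum_{k\ge1}e^{-\kappa u_k}.$$
Here $u_k$ plays the role of $r_k-r_1$.

**Lemma 1.** For every $\lambda>0$ there are $\kappa\in[c,C]$ and $J\in[c\omega,C\omega]$ with $\mathcal C_2'(\kappa)=J=-\mathcal C_1'(\kappa)$.

*Proof.* We first show that $\mathcal C_1'(1)\le0<\mathcal C_2'(1)$.

*Step 1: a derivative formula.* For $j=1$, the variable $\xi_0$ cancels and we may take $\eta=\xi$. For $j=2$, condition on $a=|\xi_0|$. The $\eta_k$ are then independent copies of $\eta=\xi+sa$, with $s$ a fair sign.

Let $\Gamma,\Gamma_k$ be independent standard Gumbel variables. By the Gumbel-max identity, the conditional value of $\mathcal C_j(\kappa)$ equals $M(\kappa,\mu/\kappa)$ up to an additive constant, where $M(\theta,\mu)=\mathbb E\max_k(\theta\eta_k+\Gamma_k-t_k)$.

Put $W_x=(x+\theta\eta+\Gamma)_+$, $\Psi(x)=\mathbb EW_x$ and $F=\Psi'$. The maximum is at most $-x$ with probability $(1-F)e^{-\mu\Psi}$. Since $\int Fe^{-\mu\Psi}=1/\mu$,
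$$M=\frac1\mu+\int_{\mathbb R}\big(\mathbf 1_{x<0}-e^{-\mu\Psi(x)}\big)dx .$$
At $\theta=1$, set $R(x)=2\mathbb E[\eta W_x]-\operatorname{Var}W_x$. Then $R'=2\partial_\theta\Psi-2(1-F)\Psi$. Using $\mu\int F\Psi e^{-\mu\Psi}=1/\mu$ and integrating by parts, the derivative at $\kappa=1$ is
$$(\partial_\theta-\mu\partial_\mu)M=\frac\mu2\int R'e^{-\mu\Psi}=\frac{\mu^2}2\int_0^\infty R(\Psi^{-1}(v))\,e^{-\mu v}\,dv. \tag{1}$$

*Step 2: one side.* For $\eta=\xi$, Stein's identity gives $R=2F-\operatorname{Var}W_x$. We claim that
$$-\tfrac34F\le R\le0. \tag{2}$$

Let $G=-\log(1-F)=-\log\mathbb E\exp(-e^{x+\xi})$ and $g=G'$. Under the density proportional to $\exp(-e^y-(y-x)^2/2)$, we have $g=\mathbb Ee^y$ and $g'=1-\operatorname{Var}y$. This density has Fisher information $1+g$, so the Cramér–Rao inequality gives $g'\le g/(1+g)$. Integrating $g'\le g$ from $-\infty$ gives $g\le G$. Therefore $g'\le G/(1+G)\le1-e^{-G}=F$, and so $g\le\Psi$. Hence $R'=2(1-F)(g-\Psi)\le0$. As $R(-\infty)=0$, this proves $R\le0$, and (1) gives $\mathcal C_1'(1)\le0$.

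For the lower bound, let $\Psi_0,v_0$ be the mean and variance of $(x+\Gamma)_+$. With $s=e^x$, we have $F_0:=\Psi_0'=1-e^{-s}$ and $\Psi_0=\int_0^s(1-e^{-t})\,dt/t$. Integrating
$$\frac{1-e^{-t}}t\le\frac{1+e^{-t}}2\le\frac{3+(1-t)e^{-t}}4$$
gives $\Psi_0\le s(1-F_0/4)$. Thus $v_0'=2e^{-s}\Psi_0\le2F_0'(1-F_0/4)$, and $v_0\le2F_0-F_0^2/4$. The law of total variance and the Gaussian Poincaré inequality give
$$\operatorname{Var}W_x\le\mathbb E\big[(v_0+F_0^2)(x+\xi)\big]\le\tfrac{11}4F(x).$$
This proves (2).

*Step 3: two sides.* Keep the functions $\Psi,F,R$ of Step 2. Fix $v>0$. For each $a$, define $x$ and $y$ by $\Psi(x\pm a)=v\pm y$. Then $0\le y\le a$, since $\Psi$ is 1-Lipschitz. For $\eta=\xi+sa$, the factor multiplying $e^{-\mu v}$ in (1) is
$$R_a=\tfrac12\big(R(x+a)+R(x-a)\big)+y(2a-y).$$

The variable $\xi+\Gamma$ has a log-concave density, so $F'/F$ decreases and $\tilde F=F\circ\Psi^{-1}$ is concave. Put $q=\tilde F(v)\le1$. Since $F_0'\le F_0$, we have $F\le\Psi$, so $q\le v$. Concavity and (2) give $R_a\ge y(2a-y)-3q/4$. Concavity also gives $\tilde F(t)\ge qt/v$ for $t\le v$, so
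$$2a=\int_{v-y}^{v+y}\frac{dt}{\tilde F(t)}\le2\int_{v-y}^{v}\frac{dt}{\tilde F(t)}\le\frac{2v}q\log\frac v{v-y}.$$
Hence $y\ge v(1-e^{-aq/v})\ge q(1-e^{-a})$. Averaging over $a=|\xi_0|$ yields
$$\frac{\mathbb ER_a}q\ge\mathbb E\big[(1-e^{-a})(2a-1+e^{-a})\big]-\frac34=8\sqrt e\,Q(1)-2e^2Q(2)-\frac74>0.$$
The last inequality holds because $8\sqrt e\,Q(1)>2.092$ and $2e^2Q(2)<0.337$. By (1), $\mathcal C_2'(1)>0$.

*Step 4: the slope.* Each $\mathcal C_j$ is strictly convex, is continuous in $\lambda$, and tends to infinity as $\kappa\to0$ or $\kappa\to\infty$. Let $\kappa$ minimize $\mathcal C_1+\mathcal C_2$, and put $J=\mathcal C_2'(\kappa)$. If $\kappa\ge1$, then $J\ge\mathcal C_2'(1)>0$. If $\kappa<1$, then $J=-\mathcal C_1'(\kappa)>-\mathcal C_1'(1)\ge0$.

It remains to examine the extreme values of $\lambda$. A symmetric variable $W$ of variance $v$ satisfies
$$\int_0^\infty\mathbb E\log(1+e^{\kappa(W-t)})\,dt=\frac{\pi^2}{12\kappa}+\frac{\kappa v}4=:\Upsilon(\kappa,v), \tag{3}$$
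because $P(x)=\int_{-\infty}^x\log(1+e^t)dt$ obeys $P(x)+P(-x)=\pi^2/6+x^2/2$.

As $\lambda\to0$, we have $\mathcal C_1/\lambda\to\Upsilon(\kappa,2)$ and $\mathcal C_2/\lambda\to\Upsilon(\kappa,2)+\Upsilon(\kappa,6)$. For the upper bounds use $\log(1+\sum x_k)\le\sum\log(1+x_k)$, and for the lower bounds keep only $k=1,2$. The sum of the limits is minimized at $\pi/\sqrt{10}$, where the second limit has derivative $1/3$.

As $\lambda\to\infty$, the law of large numbers gives
$$\mathcal C_j(\kappa)-\log\mu\to\kappa^2/2-\log\kappa+(j-1)\mathbb E\log\cosh(\kappa\xi).$$
The logarithms are uniformly integrable. Indeed, the sum divided by $\mu$ is bounded in $L^1$, and Jensen's inequality on its first $\lceil\mu\rceil$ terms bounds its logarithm below by a variable bounded in $L^2$. At the minimizer of the sum of these two limits, the second has derivative $\frac12\mathbb E[\xi\tanh\kappa\xi]>0$.

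When convex functions converge pointwise to a differentiable limit, their derivatives converge locally uniformly. Thus $\kappa$ and $J/\omega$ are positive continuous functions of $\lambda$ with positive finite limits at both ends. ∎

We use this $\kappa$ from now on, and put $J_1=J$ and $J_2=-J$.

### A.2 From the local model to a batch

Fix $Z_0=z_0$. Put $r(z)=|z-z_0|$, $a=\min(z_0,T-z_0)$, $b=T-a$ and $d(r)=\operatorname{dist}(r,\{0,a,b\})$. There are two regions of radii. Set $j(r)=2$ on $(0,a)$ and $j(r)=1$ on $(a,b)$. Define
$$w_k=\frac{\mathbf 1_{k\in S}\,e^{-\kappa r_k}}{\sum_{l\in S}e^{-\kappa r_l}},\qquad\Phi(z_1,z_2)=\lambda\,\mathbb E[w_2\mid z_0,z_1,z_2].$$

In the local model, give index $k$ the normalized weight proportional to $e^{-\kappa u_k}$. Let $\phi_j^+(u)$ be the density at $u$ of the expected weight carried by indices $k\ge2$ with $s_k=s_1$. Define $\phi_j^-$ likewise for $s_k=-s_1$, and put $\phi_j=\phi_j^++\phi_j^-$. By symmetry, conditioning on $s_1$ does not change these functions. We have $\int u\phi_j(u)du=-\mathcal C_j'(\kappa)=J_j$.

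**Lemma 2.** Let $u=r_2-r_1$, $j=j(r_1)$ and $d=d(r_1)$. Choose the sign $+$ exactly when $z_1,z_2$ lie on the same side of $z_0$. Then
$$\Phi,\ \phi_j^\pm(u)\le C\omega e^{-c|u|},\qquad|\Phi-\phi_j^\pm(u)|\le C\omega\,(e^{-cd}+T^{-1})\,e^{-c|u|}.$$

*Proof.* Condition also on $\xi_0,\xi_1$. Put $\Theta=1+|\xi_0|+|\xi_1|$, $\tau=|Y_1-Y_0|$, and
$$p(z)=\mathbb P(|z+\xi-Y_0|\ge\tau),\quad x(z)=e^{-\kappa(r(z)-r_1)},\quad\psi(s)=\int_0^Tp(z)(1-e^{-sx(z)})dz .$$
Writing the reciprocal of the denominator as a Laplace integral gives
$$\lambda\,\mathbb Ew_2=\lambda p(z_2)x(z_2)\int_0^\infty e^{-s(1+x(z_2))}\big(1-\psi(s)/T\big)^{N-3}ds. \tag{4}$$
With $p_*=\max_{[0,T]}p$, we claim that
$$p(z)x(z)\le p_*e^{C\Theta-\kappa|r(z)-r_1|},\qquad\psi(s)\ge p_*e^{-C\Theta}\min(s,1). \tag{5}$$

To see this, note that $p(z)/Q(\tau-|z-Y_0|)\in[1,2]$, and that the Gaussian hazard rate at $y$ lies between $y$ and $1+y_+$. The first bound is immediate if $r(z)\ge r_1$. Otherwise compare $p(z)$ with $p(z_1)$. The argument of $Q$ is at least $r_1-r(z)-2\Theta$ at $z$ and at most $\Theta$ at $z_1$, and the hazard rate exceeds $2\kappa$ beyond $2\kappa$.

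For the second bound, move from $z_0$ towards the endpoint of $[0,T]$ farthest from $Y_0$. If the radii $[r_1+2\Theta,r_1+2\Theta+1]$ are available, then $p\ge1/2$ there. If they are not, then $p\ge p_*e^{-C\Theta}$ on the unit interval at that endpoint. In both cases $x\ge e^{-C\Theta}$ on the chosen interval. This proves (5).

Since $(1-\psi/T)^{N-3}\le e^{1-\lambda\psi}$, (5) bounds (4) by $\omega e^{C\Theta-\kappa|u|}$.

By the Mecke formula, the local model has the same expression with three changes. The variable $z$ ranges over $j$ copies of the real line. On the copy with sign $\varsigma$, the probability is $p^\circ=Q(r_1+\eta_1-r+\varsigma\xi_0)$. The last factor is $e^{-\lambda\psi^\circ}$, with $\psi^\circ$ built from $p^\circ$. There (5) holds with $p_*=1$, so the same bound applies.

Integrating over $\xi_0,\xi_1$ proves the first assertion. For the second assertion, these bounds also handle the case $|u|\ge d$ and the event $\Theta>d/4$.

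Suppose then that $|u|<d$ and $\Theta\le d/4$. Now $\tau=r_1+\eta_1$ and $p_*\ge1/2$. At points common to both models, $0\le p-p^\circ\le Q(r+r_1/2)$, so $(p-p^\circ)x\le Ce^{-r-r_1}$. All other points have $|r-r_1|\ge d$. Hence $|\psi-\psi^\circ|\le se^{C\Theta-cd}$ and $\psi\le se^{C\Theta}$.

Use $|(1-y)^{n-1}-e^{-ny}|\le Cye^{-ny/2}$ for $y\in[0,1]$, with $n=N-2$. The last factors in the two versions of (4) then differ by at most
$$se^{C\Theta}\big(T^{-1}+\lambda e^{-cd}\big)\exp\big(-\lambda e^{-C\Theta}\min(s,1)\big).$$
Its integral against $\lambda e^{-s}ds$ is at most $\omega e^{C\Theta}(T^{-1}+e^{-cd})$. The factors $px$ differ by at most $Ce^{-(d+|u|)/2}$. Integrating over $\xi_0,\xi_1$ completes the proof. ∎

**Chaining.** We will use one elementary inequality repeatedly. Divide an interval into consecutive cells of width between $1/2$ and $1$. The cells may be subintervals, or shells defined by the radius $r(z)$. Let $\pi(z,z')\ge0$ be symmetric and satisfy the triangle inequality. Let $\pi(z)$ be the integral of $\pi(z,\cdot)$ over the cell of $z$ and its neighbors. Passing through a uniform point of each cell gives
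$$\pi(z,z')\le C\Big(\pi(z)+\pi(z')+\int\pi(y)\,dy\Big), \tag{6}$$
where the integral runs over the cells from that of $z$ to that of $z'$.

This applies to the mean distance $\bar\rho(z,z')$ between independent features at $z$ and $z'$. With interval cells, $\int_0^T\bar\rho(y)dy\le TA$. For fixed $z_0$, it also applies to $\mathbb E[|e_1-e_2|\mid z_0,z_1,z_2]$ and to $\mathbb E[|\rho_1-\rho_2|\mid z_0,z_1,z_2]$.

### A.3 Proof of Theorem 1

Let $K\ge8$ and $\chi(r)=\min\{1,(d(r)-K)_+/K\}$. Constants are independent of $K$ until we fix it in Step 2. Call samples 1 and 2 *close* if $|r_1-r_2|\le2$.

*Step 1: convexity.* Let $\ell^\circ$ be the loss term of the encoder $\kappa Z$. Then
$$\ell=\ell^\circ+\sum_kw_k(e_1-e_k)+B,\qquad B=\log\sum_kw_ke^{y_k},\quad y_k=\sum_lw_le_l-e_k .$$
Let $g_k$ be one quarter of $y_k$ clipped to $[-1,1]$. Apply the Gibbs variational inequality to the probabilities $w_k(1+g_k-\sum_lw_lg_l)$, and bound relative entropy by $\chi^2$-divergence. This gives
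$$B\ge\tfrac3{16}\sum_kw_kh(y_k)\ge c\sum_{k,l}w_kw_l\,h(e_k-e_l). \tag{7}$$
With $\chi=\chi(r_1)$, write
$$\ell-\ell^\circ=\chi\sum_kw_k(e_1-e_k)+\chi B+(1-\chi)\ell-(1-\chi)\ell^\circ .$$
Jensen's inequality and (5) give $\mathbb E[\ell^\circ\mid Z_0,Z_1]\le\log(1+C\lambda)\le C\omega\log N$. Also $\mathbb P(\chi<1)\le CK/T$. So the last term costs at most $CK\omega\log N/T$.

For the middle terms, let $w_{ik}$ denote the weights when sample $i$ replaces sample 1 as the positive. Put $\tau_i=|Y_i-Y_0|$. Condition on $X_0,X_1,X_2$ with samples 1 and 2 close. With probability at least $c$, all of the following hold.

- $|\xi_0|\le1$ and $r_1+3\le\tau_1\le\tau_2$.
- The set $I=\{1\}\cup\{i\ge3:|Z_i-Z_1|\le1,\ |\xi_i|\le1\}$ has at least $c(1+\lambda)$ elements.
- $\sum_{k\ge3}\mathbf 1_{\tau_k\ge r_1-3}\,e^{-\kappa(r_k-r_1)}\le C(1+\lambda)$.

Indeed, given the first event, the second has probability at least $1/2$ by the binomial median bound. The third has probability at least $3/4$ by Markov's inequality. On this event, $w_{i1},w_{i2}\ge c/(1+\lambda)$ for all $i\in I$.

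If $\chi(r_1)\ge1/2$, then $\chi(r_i)\ge1/4$ for $i\in I$. Note that $(N-2)/(1+\lambda)\ge T\omega/2$. By (7) and exchangeability,
$$\mathbb E[\chi B]\ge c(N-2)\,\mathbb E\Big[h(e_1-e_2)\sum_i\chi(r_i)w_{i1}w_{i2}\Big]\ge cT\omega\,\mathbb E\big[h(e_1-e_2);\ \text{close},\ \chi\ge\tfrac12\big].$$

Let $\mathcal S$ be the symmetric event that the samples are close and $\min(\chi(r_1),\chi(r_2))<1/2$. It has probability at most $CK/T^2$, and $1-\chi\ge1/4$ on it. Since $\ell\ge\sum_kw_k(\rho_1-\rho_k)_+$, symmetry gives
$$\mathbb E[(1-\chi)\ell]\ge cT\omega\,\mathbb E[|\rho_1-\rho_2|;\mathcal S]\ge cT\omega\,\mathbb E[h(e_1-e_2)-2\kappa;\mathcal S].$$

Put $\bar e(z)=\bar\rho(Z_0,z)-\kappa r(z)$. The weights depend only on the $Z_k$ and $\xi_k$, so we obtain
$$\frac T\omega\big(\mathcal L(f)-\mathcal L(\kappa Z)\big)\ge\mathbb E\int_0^TM_1(z)\bar e(z)\,dz+c\mathcal H-CK\log N, \tag{8}$$
where
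$$M_1(z)=\frac1\omega\int_0^T\big[\chi(r(z))\Phi(z,z')-\chi(r(z'))\Phi(z',z)\big]dz'.$$

*Step 2: simplifying the linear term.* View $\chi\Phi$ as a flow of jumps from $z_1$ to $z_2$. For a function $M$, write $\overline M(r)=\int_{r(z)\le r}M$. Then $\omega\overline{M_1}(r)$ is the net flow across radius $r$. We compare $M_1$ with
$$M_0(z)=\frac{J_{j(r)}}\omega\chi'(r),\qquad\overline{M_0}(r)=\frac{j(r)J_{j(r)}}\omega\chi(r),\qquad r=r(z).$$
Both functions have integral zero. We claim that $M=M_1-M_0$ satisfies
$$|M|,\ |\overline M|\le\theta(r):=C\big(K^{-1}e^{-c(d(r)-2K)_+}+T^{-1}\big). \tag{9}$$

Every jump starts where $d(r_1)\ge K$. By Lemma 2, replacing $\Phi$ by $\phi_j^\pm$ changes $M_1$ and $\overline{M_1}$ by at most $C(e^{-cK-cd(r)}+T^{-1})$. Jumps that leave their region have $|u|\ge d(r_1)$, so they can be added or deleted at the same cost. After these changes, with $\chi$ restricted to the region of $r$, the two functions are
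$$\frac1\omega\int\phi_j(u)\big(\chi(r)-\chi(r-u)\big)du,\qquad\frac j\omega\int\phi_j(u)\int_0^u\chi(r-s)\,ds\,du .$$
Now $|\chi(r)-\chi(r-s)|\le|s|/K$, and this difference vanishes when $|s|<d(r)-2K$. Together with $\int u\phi_j=J_j$ and $|M_0|\le CK^{-1}\mathbf 1_{d\le2K}$, this proves (9).

Let $\bar e_i$ be the average of $\bar e$ on the $i$-th shell, and let $b_i$ be the outer radius of that shell. Summation by parts gives
$$\int M\bar e=\sum_i\int_{\text{shell }i}M\,(\bar e-\bar e_i)+\sum_i\overline M(b_i)(\bar e_i-\bar e_{i+1}).$$
This is at most $C\iint_{\rm close}\theta(r_1)|\bar e(z_1)-\bar e(z_2)|$ in absolute value. Using $|t|\le1+h(t)$ and $\int_0^b\theta\le C$, we get
$$\mathbb E\Big|\int M\bar e\Big|\le C+C(K^{-1}+T^{-1})\mathcal H .$$
Fix $K$, and then $T_0\ge20K$, so large that the last term is at most half of the term $c\mathcal H$ in (8). We may therefore replace $M_1$ by $M_0$ in (8).

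*Step 3: the triangle inequality.* We have
$$\int M_0(z)r(z)dz=-\int_0^b\overline{M_0}=(J/\omega)(3a-b)+O(1),$$
and $\mathbb E(3a-b)=0$. So $\bar e$ can be replaced by $\bar\rho(Z_0,\cdot)$ at cost $O(1)$.

For an anchor $z\in[4K,T/2-2K]$, the integral $\int M_0\,\bar\rho(z,\cdot)$ is $J/\omega$ times the average over $s\in[K,2K]$ of
$$\bar\rho(z,s)+\bar\rho(z,2z-s)+\bar\rho(z,2z+s)-\bar\rho(z,T-s)-\bar\rho(z,z-s)-\bar\rho(z,z+s).$$
The mirror formula holds for anchors in $[T/2+2K,T-4K]$.

By (6), each of the following operations costs $O(A)$ after averaging over the anchor: deleting the last two terms, replacing $2z\pm s$ by $2z$, and adding or deleting the exceptional anchors, which form a set of bounded length. Let $\bar\rho_\pm(z)$ be the mean distance from a feature at $z$ to $U_\pm$. What remains is $J/(\omega T)$ times
$$\int_0^{T/2}\big[\bar\rho_-(z)+2\bar\rho(z,2z)-\bar\rho_+(z)\big]dz+\int_{T/2}^T\big[\bar\rho_+(z)+2\bar\rho(z,2z-T)-\bar\rho_-(z)\big]dz .$$
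Finally,
$$\int_0^{T/2}\bar\rho_--\int_{T/2}^T\bar\rho_-=2\int_0^{T/2}\big[\bar\rho_-(z)-\bar\rho_-(2z)\big]dz ,$$
and the mirror identity holds for $\bar\rho_+$. The remaining quantity is therefore exactly $2J\Delta/\omega$. Lemma 1 gives $J/\omega\ge c$. ∎

### A.4 Proof of Theorem 2

Fix an interval $I\subset[0,T]$ of length $R$. Let $W,W'$ be features at a pair drawn uniformly from $\{(z,z')\in I^2:|z-z'|\le2\}$. Both marginals of this pair have density comparable to $1/R$. Let $W_0$ be an independent feature at a uniform point of $I$. Put
$$\nu=W-W',\quad\alpha=\mathbb E\|\nu\|,\quad\iota=\mathbb E\big|\|W_0-W\|-\|W_0-W'\|\big|,\quad\mu(v)=\mathbb E\|v-W_0\| .$$
Chaining from the cell of the anchor by (6) gives
$$\mathbb E\mu(W)\le C(\alpha+R\iota). \tag{10}$$

Also $\mathbb E|\mu(W)-\mu(W')|\le\iota$. Hence the cell averages of $\mu$ have total variation at most $CR\iota$, and $\mu(W)$ differs from its cell average by at most $C\iota$ in mean. For $t=C(\alpha+R\iota)$, it follows that $\mathbb E(\mu(W)-t)_+\le C\iota$.

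Let $\mathcal G$ be the event that $\mu(W),\mu(W')\le2t$. Since $\|v-v'\|\le\mu(v)+\mu(v')$, outside $\mathcal G$ we have $\|\nu\|\le4(\max\{\mu(W),\mu(W')\}-t)$. Thus the matrix $\Sigma=\mathbb E[\nu\nu^\top/\|\nu\|;\mathcal G]$, with $0/0=0$, has trace at least $\alpha-C\iota$.

Take an independent copy of the pair, marked by tildes. Then
$$2\langle\nu,\tilde\nu\rangle=\big(\|\tilde W-W'\|^2-\|\tilde W-W\|^2\big)-\big(\|\tilde W'-W'\|^2-\|\tilde W'-W\|^2\big).$$
On $\mathcal G\cap\tilde{\mathcal G}$ all four distances are at most $4t$. Welch's trace argument [11] gives
$$\frac{(\alpha-C\iota)_+^2}D\le\|\Sigma\|_F^2\le\mathbb E\big[|\langle\nu,\tilde\nu\rangle|;\mathcal G\cap\tilde{\mathcal G}\big]\le C\iota(\alpha+R\iota).$$
As $R\ge D$, this implies $\alpha\le C\sqrt{DR}\,\iota$.

Cover $[0,T]$ by $O(T/R)$ such intervals with bounded overlap, so that every pair within distance 2 lies in one of them. Then $A\le C(R/T)\sum_I\alpha_I$. Close samples satisfy $|\rho_1-\rho_2|\le C+h(e_1-e_2)$, so $(R/T)\sum_I\iota_I\le C(1+\mathcal H/R)$. The theorem follows. ∎

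### A.5 Proof of Theorem 3

Every encoder is 1-linear, as one sees by taking $\|v\|$ large. We may therefore assume that $\beta$ is below a small absolute constant.

Apply Theorem 2 with $R$ a large constant multiple of $D$, and insert the result into Theorem 1. Since $\mathcal L(\kappa Z)\ge\mathcal L_{\rm line}$ and $\min(1,N\sigma)\le3\omega$, we get
$$\mathcal H+\Delta+A\le CT\beta. \tag{11}$$

*Step 1: midpoints and scale.* Put
$$\gamma=\max\{\|V-U\|,\|V-V'\|\}-\tfrac12\|U-V'\|,\qquad\Lambda=\|U_+-U_-\| .$$
Then $2\mathbb E\gamma=\Delta+\mathbb E\big|\|V-U\|-\|V-V'\|\big|$.

Suppose that $Z\in[2K,T/2]$ and that $U$ is a feature at $s$. Replacing $V'$ by a feature at $2Z-s$ costs $O(A)$ in mean. The points $s$ and $2Z-s$ have equal radii about $Z$, and they range over a bounded number of shells. So (6), applied to $|e_1-e_2|$, bounds the remaining difference by $C(1+\mathcal H)$ in mean. Anchors $Z<2K$ contribute $O(A)$, and the case $Z>T/2$ is symmetric. By (11), $\mathbb E\gamma\le CT\beta$.

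Next, $\Lambda\ge\big|\|V-U_+\|-\|V-U_-\|\big|$. Apply (6) across all shells, and use $|t|\le\delta+h(t)/\delta$ for $0<\delta\le1$. This gives
$$\mathbb E\Lambda\ge\kappa\,\mathbb E|T-2Z|-C(1+\delta T+\mathcal H/\delta).$$
Choosing $\delta$ small, and then $\beta$ small, gives $\mathbb E\Lambda\ge cT$.

*Step 2: contraction.* Let $q(v)=\|v-U_-\|+\|v-U_+\|-\Lambda$. This function is nonnegative, convex and 2-Lipschitz, and it vanishes at $U$. We claim that
$$q(V)\le\tfrac34q(V')+18\gamma. \tag{12}$$

Write $q'=q(V')$, $P=(U+V')/2$, $r=\|V'-U\|/2$ and $x=V-P$. Convexity gives $q(P)\le q'/2$. The parallelogram law gives $\|x\|^2\le2r\gamma+\gamma^2$. If $r\le2q'$ or $r\le\gamma$, then (12) follows from $q(V)\le q'/2+2\|x\|$ and $4\sqrt{q'\gamma}\le q'/4+16\gamma$.

Otherwise, let $U^*$ be the other one of $U_\pm$, and put $k=\|U^*-P\|$. Since $2r\le\Lambda+q'$, we have $k\ge\Lambda-r\ge r/2$. The unit vectors $n=(P-U)/r$ and $n'=(U^*-P)/k$ satisfy
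$$q(P)=\frac{rk\|n-n'\|^2}{r+k+\Lambda}\ge\frac r6\|n-n'\|^2 .$$
Thus $\|n-n'\|^2\le3q'/r$, and also $\|x\|^2\le3r\gamma$. Concavity of the square root gives
$$q(V)\le q(P)+\langle n-n',x\rangle+\|x\|^2\Big(\frac1{2r}+\frac1{2k}\Big)\le\frac{q'}2+3\sqrt{q'\gamma}+\frac92\gamma ,$$
which implies (12).

The doubling map preserves the uniform law. So $(Z,V)$ and $(Z',V')$ have the same law given $U_\pm$, and (12) yields $\mathbb Eq(V)\le72\,\mathbb E\gamma$.

*Step 3: the probe.* Let $p(v)=\langle v-U_-,U_+-U_-\rangle/\Lambda$, with $p=0$ if $\Lambda=0$. Then $p(v)$ is within $q(v)$ of $\|v-U_-\|$, and $\Lambda-p(v)$ is within $q(v)$ of $\|v-U_+\|$. Moreover, $\|V-U\|$ is within $\gamma$ of $\|V'-U\|/2$. On both halves of $[0,T]$ it follows that
$$|p(V)-\Lambda Z/T|\le\tfrac12|p(V')-\Lambda Z'/T|+\gamma+q(V)+q(V').$$
Taking expectations gives
$$\mathbb E\big[|p(V)-\Lambda Z/T|+q(V)\big]<C\beta\,\mathbb E\Lambda .$$

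Hence for some realization of $U_\pm$, the conditional expectation of the bracket is less than $C\beta\Lambda$. In particular $\Lambda>0$. Take $u=U_-$ and $v=U_+-U_-$. This gives the first condition of Definition 1.

The point $V$ lies on an ellipsoid with foci $U_\pm$ and minor semiaxis $\frac12\sqrt{q(V)(2\Lambda+q(V))}$. Its mean distance from the line through the foci is therefore at most $C\sqrt\beta\,\Lambda$. This gives the second condition. ∎

### A.6 Proof of Theorem 4

We return to the label range $[0,1]$. Fix a smooth function $\zeta$ with compact support in $(0,1)$ and integral 1. For $0<\nu\le\pi$, the bounded function $\zeta'''+\nu^2\zeta'$ is orthogonal to $1$, $\cos\nu t$ and $\sin\nu t$, and its integral against $t$ is $-\nu^2$. Hence every affine probe on any multiple of $(\cos\nu m,\sin\nu m)$ has error at least $c\nu^2$.

*(a)* Take $\nu=\pi$ and let the scale tend to infinity. All comparisons are correct, so $\ell\le\log N$ and $\ell\to0$ almost surely. Thus $\mathcal L\to0$.

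*The small-noise limit.* Let $\varphi$ be piecewise $C^1$ and continuous on $[0,1]$, with $c\le\varphi'\le C$. Use the scores $\rho_k=\varphi(|m(X_k)-m(X_0)|)/\sigma$, and let $\mathcal L_3$ denote the loss for batch size 3.

The distance $r=|m(X_1)-m(X_0)|$ has density $2(1-r)$. The reflection of sample 1 through the anchor lies in $[0,1]$ with subdensity $2(1-2r)_+$. Rescale the difference of the two radii by $\sigma$. The integrand then has an exponentially decaying envelope, so dominated convergence and (3) give
$$\frac{\mathcal L_3}\sigma\to I(\varphi)=\int_0^1\big[2(1-r)\Upsilon(\varphi'(r),2)+2(1-2r)_+\Upsilon(\varphi'(r),6)\big]dr .$$

For any scores, $\mathcal L\le(N-2)\mathcal L_3$. For a line and fixed $N$, this is an asymptotic equality. To see this, keep only the event that exactly one other radius is within $B\sigma$ of that of sample 1, and let $\sigma\to0$ and then $B\to\infty$. By convexity in the slope,
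$$\frac{\mathcal L_{\rm line}}{(N-2)\sigma}\to I_0=\min_{\kappa>0}\Big(\frac{\pi^2}{8\kappa}+\frac{5\kappa}4\Big),\qquad\text{attained at }\kappa_0=\frac\pi{\sqrt{10}} .$$

*(b)* The encoder $\kappa_0(\cos\nu m,\sin\nu m)/(\nu\sigma)$ has $\varphi'(r)=\kappa_0\cos(\nu r/2)$. For $\nu\le1$, this gives $I(\varphi)\le I_0+C\nu^2$. Take $\nu^2=c\varepsilon$.

*(c)* We use an additive constant, a classical device in multidimensional scaling [12]. For small $p>0$, let
$$\varphi(r)=\kappa_0\sqrt{r^2+p^6+2p^3\min(r,p)}=\kappa_0\big(r+y(r)\big).$$
Then $y=p^3$ on $[0,p]$, $0\le y\le2p^4/r$ on $[p,1]$, and $|y'|\le2p^2$. Put $G(r)=\frac43(1-2r)_+-\frac23(1-r)$. Taylor expansion and integration by parts give
$$I(\varphi)-I_0=\kappa_0\int_0^1Gy'+O(p^4)=-\tfrac23\kappa_0p^3+O\big(p^4\log(1/p)\big).$$
Fix $p$ so that this is negative.

Divide $[0,1]$ into $n=\lceil k/\sigma\rceil$ equal bins with centers $z_i$. With $\mathbf e_i$ orthonormal, map the inputs whose value $m(X)$ lies in bin $i$ to
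$$\frac{\kappa_0}\sigma\Big(z_i,\ \frac{p^3}{\sqrt2}\mathbf e_i,\ p^{3/2}\mathbf 1_{[z_i,z_i+p]}\Big)\in\mathbb R\oplus\mathbb R^n\oplus L^2(\mathbb R).$$
These $n$ points embed isometrically in $\mathbb R^n$. Distinct ones are at distance $\varphi(|z_i-z_j|)/\sigma$.

Unless sample 2 shares the anchor's bin, binning increases $\rho_1-\rho_2$ by at most $C/k$. It therefore multiplies the triplet loss by at most $e^{C/k}$. The event that sample 2 shares that bin and belongs to $S$ has probability at most $C\sigma^2/k$, and the loss there is at most $C/\sigma$. Hence
$$\mathcal L_3/\sigma\le e^{C/k}I(\varphi)+C/k+o(1).$$
A large absolute $k$ proves the first assertion.

Now suppose that $\mathcal L(f)\le(1-c_0)\mathcal L_{\rm line}$. For small $\sigma$, the left side of Theorem 1 is at most $-cT$, so $T+\mathcal H\le CA$. Inequality (10) on the whole range gives $\mathbb E\rho_1\le C(A+T+\mathcal H)\le CA$.

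If $\mathbb E\|f-u-mv\|=\delta\|v\|$ with $v\ne0$, then $A\le C(\delta+\sigma)\|v\|$ and $\mathbb E\rho_1\ge(\frac13-2\delta)\|v\|$. For small $\sigma$, these inequalities force $\delta\ge c$. So $f$ is not $c$-linear for a sufficiently small absolute $c$. ∎
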